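# The Size of Big-M in 0-1 Neural Networks with One Hidden Layer and a Fixed Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a 0-1 neural network by mixed-integer programming requires a large constant $M$ and a small tolerance $\epsilon$, and a poor choice of these constants removes policies from the model. We determine how large $M/\epsilon$ must be in the prescriptive neural networks of Patil, Hoppe and Mintz. For one hidden layer of $K$ units, a fixed number $d\ge2$ of covariates, and integer covariates bounded by a suitable power of $K$, the worst-case answer is $K^{(\frac{d-1}{2d}+o(1))K}$ as $K\to\infty$. Two covariates therefore already require $K^{K/4-o(K)}$. The lower bound uses two treatments and $O(K^2)$ patients, and it holds for every choice of the $K$ hidden units. We obtain fixed-dimensional counterparts, with the exact leading exponent, of Håstad's theorem on the weights of threshold gates and of the Alon–Vũ theorem on ill-conditioned 0-1 matrices.

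## 1 Introduction

Mixed-integer programming (MIP) is an attractive way to learn treatment policies from small data sets, because the solver returns a certificate of optimality along with the policy. That certificate applies to the learning problem only if the formulation contains all the policies it is meant to contain. For neural networks, this depends on numerical constants that are fixed before training.

Patil, Hoppe and Mintz [1] introduced prescriptive neural networks (PNNs), which are shallow 0-1 networks trained by MIP. Their Proposition 1 rewrites the network as linear constraints, using a sufficiently large $M$ and a small $\epsilon$. It gives no values for these constants. In this paper, we ask how far that proposition can be made quantitative.

### 1.1 Problem Description

An output unit of a PNN is a threshold function of $K$ hidden bits. Such a function may need weights of size $K^{K/2-o(K)}$ when the bits are unrestricted [7]. In a PNN, however, the bits record the position of a patient relative to $K$ hyperplanes in $\mathbb R^d$, so only $O(K^d)$ patterns occur. With one covariate, the matrix of patterns is totally unimodular, and weights of size $O(K)$ suffice. One might hope that moderate constants suffice whenever there are few covariates.

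### 1.2 Contributions

We show that this hope fails with two covariates, and we find the correct growth rate for every fixed $d\ge2$. For networks with one hidden layer, the logarithm of the ratio $M/\epsilon$ needed in the output layer is

$$\frac{d-1}{2d}\,K\log K+O(K\log\log K).$$

The upper bound follows quickly from known geometry. Our main contribution is the matching construction, which converts a large determinant into a large ratio of weights using only $o(K)$ auxiliary units. The data then force every network of the same width to use our hidden layer. All covariates have $O(\log K)$ bits, so the effect does not come from extremely close data points.

## 2 Literature Review

Our work connects three streams of literature. The first trains networks with discrete activations by MIP. Toro Icarte et al. [2] consider binarized networks, and Kurtz and Bah [3] and Thorbjarnarson and Yorke-Smith [4] give related formulations. Patil et al. [1] use continuous weights and a causal objective. The difficulty of choosing a valid $M$ is also known in bilevel optimization [5].

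The second stream concerns threshold gates. Muroga, Toda and Takasu [6] showed that integer weights of size $K^{K/2}2^{O(K)}$ suffice for $K$ Boolean inputs. Håstad [7] proved a matching lower bound. Alon and Vũ [8] obtained the same order for the largest entry in the inverse of a 0-1 matrix, and we borrow their device of labelling points by the signs in a linear relation. These results place no geometric restriction on the input patterns. Work on threshold networks with real inputs includes representability and exact training [9], hardness in fixed dimension [10], and approximation rates [11]. To our knowledge, no superexponential lower bound on output weights was known in any fixed dimension.

The third stream is geometric discrepancy, where $\frac{d-1}{2d}$ is the discrepancy exponent of halfspaces [13, 14]. Chazelle [15] constructed halfplane incidence matrices with many large singular values. Our determinant estimate is in that tradition and uses the Fourier method of Beck [16]. Large singular values do not themselves force large weights, which require a very small singular value. We pass from one to the other by an arithmetic perturbation followed by discrepancy rounding [17]. Perturbations that control the Smith form of a matrix appear, for a different purpose, in [20].

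## 3 Big-M Constants in the Mixed-Integer Programming Formulation of PNNs

Throughout, $d\ge2$ is fixed and

$$\gamma=\frac{d-1}{2d}.$$

Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $d$.

Patients have covariates $X_1,\dots,X_n\in\mathbb R^d$. A PNN of width $K$ has hidden units $h_k(x)=\mathbb 1[\alpha_k^\top x+\beta_k\ge0]$ and, for each treatment $t$, a score

$$g_t(x)=w_{0,t}+\sum_{k=1}^K w_{k,t}h_k(x).$$

It *produces* the assignment $(t_1,\dots,t_n)$ if $g_t(X_i)\ge0$ exactly when $t=t_i$. This is the architecture used in the prescriptive experiments of [1].

The MIP of [1] has a binary variable $h$ for each patient and each hidden or output unit. This variable is tied to the unit's pre-activation $u$ by

$$\epsilon-(M+\epsilon)(1-h)\le u\le Mh. \tag{1}$$

Thus $u\in[\epsilon,M]$ when $h=1$, and $u\in[-M,0]$ when $h=0$. The products $w_{k,t}h$ are linearized with the same $M$, which amounts to requiring $|w_{k,t}|\le M$. We assume that any separate parameter bounds allow all of $[-M,M]$. The lower bound below does not need this assumption.

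We call the MIP *exact* if every assignment produced by a PNN of width $K$ is feasible in it. Our main result is the following.

**Theorem 1.** *For each fixed $d\ge2$ there is a constant $C$ such that the following hold for all sufficiently large $K$.*

*(a) For any number of treatments and any data with integer covariates of absolute value at most $R\ge1$, the MIP is exact whenever*
$$M/\epsilon\ge\max\{CR^{d+1},\ C^KK^{\gamma K}\}.$$

*(b) There are at most $CK^2$ patients, with integer covariates of absolute value at most $K^C$, and an assignment of two treatments that is produced by a PNN of width $K$ but is feasible in the MIP only if*
$$M/\epsilon\ge K^{\gamma K}(\log K)^{-CK}.$$
*Every PNN of width $K$ that produces this assignment has two nonzero output weights whose ratio is at least this large in absolute value.*

In part (b), give each patient an estimated outcome of 1 under the assigned treatment and 0 under the other. The training problem then has optimal value 1, which the MIP cannot attain below the stated ratio. The theorem also has consequences that do not involve a formulation.

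**Corollary 2.** *For fixed $d\ge2$, both of the following quantities equal $K^{(\gamma+o(1))K}$.*

*(i) The least $W$ such that every assignment produced by a PNN of width $K$ on a finite subset of $\mathbb R^d$ is produced by one of the same width with integer output weights bounded by $W$.*

*(ii) The largest absolute entry in the inverse of a nonsingular incidence matrix, of order at most $K$, between points and halfspaces in $\mathbb R^d$.*

We now state the intermediate results and explain their roles. Complete proofs are in Appendix A.

### 3.1 Determinants of Hidden Layers

Part (a) follows from Cramer's rule and the next bound.

**Proposition 3.** *Every $r\times r$ incidence matrix between points and halfspaces in $\mathbb R^d$ has determinant at most $C^rr^{\gamma r}$ in absolute value.*

For part (b), we need to nearly attain this bound with halfspaces of prescribed slopes. Let $m=q^d$ and $N=q^{d-1}$ for a large integer $q$. For $1\le i\le m$, let $p^i\in[0,q]^d$ have first coordinate $i/N$, followed by the $d-1$ base-$q$ digits of $i\bmod N$.

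A halfspace $\{p:(a,1)^\top p\ge b\}$ has *type $k$* if its boundary contains no $p^i$ and

$$\frac{k-1}{m}<a_1<\frac km,\qquad a_2,\dots,a_{d-1}\in(0,1),\qquad -1<b<dq+1.$$

**Proposition 4.** *There are halfspaces $H_1,\dots,H_m$, with $H_k$ of type $k$, such that $A_{ik}=\mathbb 1[p^i\in H_k]$ satisfies $|\det A|\ge m^{\gamma m}(\log m)^{-Cm}$.*

We choose the halfspaces independently at random. The mean squared determinant is then a mixed discriminant, to which we apply a theorem of Gurvits.

A *unit* is the indicator of a closed halfspace. A *layer* is a family of units with distinct boundary hyperplanes. Its *cells* are the components of the complement of those hyperplanes. A rational point or hyperplane is *short* if its coefficients have $O(\log K)$ bits, and a layer is short if its hyperplanes are.

The prescribed slopes let us use each unit twice. In one place, a group of $m$ units forms the matrix $A$. Far away, the same units are sorted by slope and form the unimodular matrix $U_{ik}=\mathbb 1[i\ge k]$.

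**Proposition 5.** *Let $m,J\le K$. There is a short layer $(h_{l,k})_{l\le J+1,\,k\le m}$, with short points $P_0$ and $(P_{j,i})_{j\le J,\,i\le m}$ in its cells, such that all units vanish at $P_0$ and*

$$h_{l,k}(P_{j,i})=\begin{cases}A_{ik},&l=j,\\ U_{ik},&l=j+1,\\ 0,&\text{otherwise.}\end{cases}$$

*There are also $Jq$ further short hyperplanes, called rails, such that each $P_{j,i}$ lies on exactly one rail and $P_0$ lies on none.*

### 3.2 From Determinants to Weights

Let $v_l\in\mathbb R^m$ hold the weights of group $l$. Requiring a zero score at the points of Proposition 5 gives $v_{J+1}=T^Jv_1$, where $T=-U^{-1}A$. Thus a determinant built from about $Jm$ units is held in a matrix of order only $m$, which is inexpensive to modify.

**Proposition 6.** *Let $m$ be sufficiently large, and let $B$ be an $m\times m$ integer matrix with entries bounded by $2^\beta$, where $\beta\ge1$. There is a tridiagonal integer matrix $E$, with entries bounded by $(m\beta)^3$, such that $|\det(B+E)|\ge|\det B|$ and the leading principal minors of $B+E$ of orders $m-1$ and $m$ are nonzero and coprime.*

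After this modification, the whole determinant $D$ occurs as the denominator of one entry of the inverse. We use it to force a weight with fractional part $1/D$. Discrepancy rounding keeps the right-hand sides of the resulting equations small.

For a layer with weights $w$, including a bias $w_0$, write $g_w$ for the score. If $Z$ is a finite set of points in cells, we call $w$ a *null vector* for $Z$ when $g_w=0$ on $Z$. The next result imposes arbitrary linear equations on null vectors.

**Proposition 7.** *Take a layer, a nonempty finite set $Z$ in its cells, and a finite set $F\subset\mathbb R^d$. Consider homogeneous linear equations in the unit weights, with integer coefficients of total absolute value $s$. One can add $O(s)$ units to the layer and $O(s)$ points to $Z$ so that an old weight vector extends to a new null vector if and only if it is an old null vector satisfying the equations. The new hyperplanes avoid $F$, and in every such extension their total contribution to the score is zero near $F$.*

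### 3.3 Forcing the Hidden Layer

The MIP also optimizes the hidden units, so it could avoid a badly conditioned layer. We prevent this by placing a piece of every hyperplane on the decision boundary.

A unit is *visible* for $w$ if its hyperplane contains a point, on no other hyperplane, near which $g_w$ is positive on one side and negative on the other. We call such a point a *witness*.

**Proposition 8.** *For all sufficiently large $K$, there are a short layer with at most $K$ units, a finite set $Z$ of short points in its cells, two units $\xi,\eta$, and a number $D\ge K^{\gamma K}(\log K)^{-CK}$ with the following properties. Every null vector for $Z$ satisfies $w_\xi=Dw_\eta$. Some null vector $w^0$ has $w^0_\eta>0$ and makes every unit visible.*

**Proposition 9.** *Suppose all $K$ units of a short layer are visible for $w$, and let $O(K)$ cells be given. There is a set $S$ of $O(K^2)$ short dyadic points in cells, with a subset $Y$ meeting every given cell, for which the following holds. If $K$ hidden units together distinguish each point of $S$ with $g_w>0$ from each point of $S$ with $g_w<0$, then, after reordering, the $k$th of them agrees on $Y$ with $h_k$ or with $1-h_k$.*

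Theorem 1(b) follows by perturbing $w^0$ and labelling the points of $S$ by the sign of the resulting score.

## 4 Managerial Implications

1. **A zero optimality gap may certify only a restricted class of policies.** With fixed $M$ and $\epsilon$, the solver optimizes over networks with a prescribed relative margin. The ratio $M/\epsilon$ is part of the model and should be reported together with the width.

2. **Having few, coarsely measured covariates does not guarantee moderate constants.** For the data in Theorem 1(b), a polynomial ratio suffices in the hidden layer, while the output layer needs a superexponential one. Replacing big-M constraints by indicator constraints does not remove the disparity between the weights.

3. **The lower bound concerns exact optimality in the worst case.** Our instances are constructed for large $K$, and the guaranteed loss is one misassigned patient. They do not show that the experiments of [1], which use widths 3 and 10, were affected.

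## 5 Conclusions

For one hidden layer and a fixed number $d\ge2$ of covariates, the classical exponent $1/2$ for output weights improves to $\frac{d-1}{2d}$, and no further. This determines the leading order of $\log(M/\epsilon)$ needed for the reformulation of [1] to be exact. Our bounds differ by a factor $(\log K)^{O(K)}$. We leave open whether this can be reduced to $2^{O(K)}$, and how quickly the required weights fall when extra hidden units are allowed.

## Appendix A Proofs

### A.1 Cited Results and Conventions

We use five published results.

- **(R1)** [12] Any $r$ points in $\mathbb R^d$ can be ordered so that each halfspace separates at most $Cr^{1-1/d}$ consecutive pairs.
- **(R2)** [14] Any $r$ points in $\mathbb R^d$ can be given signs $\pm1$ whose sum over each halfspace has absolute value at most $Cr^\gamma$.
- **(R3)** [17] Suppose every column submatrix $B'$ of a matrix $B$ with $r$ columns has a sign vector $\chi$ with $\|B'\chi\|_\infty\le\Delta$. Then for every $y\in[0,1]^r$ there is $z\in\{0,1\}^r$ with $\|B(y-z)\|_\infty\le\Delta$.
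- **(R4)** [18] Let $\mathcal D(Q_1,\dots,Q_m)$ be the coefficient of $z_1\cdots z_m$ in $\det(\sum_kz_kQ_k)$. If the $Q_k$ are positive semidefinite $m\times m$ matrices of trace 1 with sum $I$, then $\mathcal D(Q_1,\dots,Q_m)\ge m!/m^m$.
- **(R5)** [19] For every integer $r\ge1$, every interval of length $C\log^2(3r)$ contains an integer coprime to $r$.

**Bit sizes.** The construction for Theorem 1(b) has a bounded number of rounds, each involving $K^{O(1)}$ objects. Its geometric choices are of two kinds.

A *generic* choice selects a point or coefficient vector from a nonempty relatively open polyhedron defined by short data from earlier rounds, avoiding $K^{O(1)}$ proper affine subspaces. By Cramer's rule, the polyhedron contains a relative ball of radius $K^{-O(1)}$ about a short point. It therefore contains a short grid with more points per side than there are forbidden subspaces, and some grid point avoids them all. The mesh does not depend on the coefficients of those subspaces, so it does not deteriorate within a round.

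A *small* choice selects a positive scale common to a round. It must give prescribed signs to $K^{O(1)}$ polynomials of bounded degree with short coefficients, and these signs hold near zero. A scale $K^{-O(1)}$ suffices.

Consequently, all points and hyperplanes in the construction can be taken to be short. We place no such restriction on output weights.

**Slabs.** A *slab* is the region between two parallel hyperplanes. Its indicator is the difference of two equally oriented units, which we call its faces.

### A.2 Proof of Proposition 3

Order the rows by (R1), and replace each row after the first by its difference from the preceding original row. This preserves the determinant. Each column now has at most $Cr^{1-1/d}+1$ nonzero entries, all equal to $\pm1$. Hadamard's inequality gives the result. ∎

### A.3 Proof of Proposition 4

Put $L=\lceil\log m\rceil$ and $m'=\lfloor mL/(L+1)\rfloor$. For $c\in\mathbb R^m$, define

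$$\hat c(\zeta)=\sum_i c_i e^{2\pi\mathrm i\,\zeta^\top p^i},\qquad \Omega=[0,L]^{d-1}\times[L,L+1].$$

Any two of the points $p^i$ differ by a nonzero integer in some coordinate. Hence $\int_\Omega|\hat c|^2=L^{d-1}\|c\|^2$.

For $k\le m'$, let $\Omega_k$ be the part of $\Omega$ where $(k-1)/m<\zeta_1/\zeta_d<k/m$. Since $k(L+1)/m\le L$, its volume is $L^{d-2}(L+\frac12)/m$. Define a real symmetric matrix $Q_k$ by

$$c^\top Q_kc=\frac{1}{L^{d-2}(L+\frac12)}\int_{\Omega_k}|\hat c|^2 .$$

These matrices are positive semidefinite, have trace 1, and satisfy $\sum_{k\le m'}Q_k\preceq I$. For $k>m'$, set $Q_k=(I-\sum_{l\le m'}Q_l)/(m-m')$. The full tuple satisfies the hypotheses of (R4).

Choose independent random columns $V_1,\dots,V_m$ as follows. For $k\le m'$, let $V_k$ be the incidence vector of a halfspace of type $k$ with uniformly distributed $(a,b)$. For $k>m'$, let $V_k$ be a uniformly random standard basis vector. Write $G_k=\mathbb E V_kV_k^\top$. For $k>m'$ we have $G_k=I/m\succeq Q_k/m$.

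For $k\le m'$, put $f_a(b)=\sum_ic_i\mathbb 1[(a,1)^\top p^i\ge b]$ and $\rho=1/(2L+2)$. All projections $(a,1)^\top p^i$ lie in $[0,dq]$. By Plancherel's theorem,

$$
\begin{aligned}
4\int_{-1}^{dq+1}f_a(b)^2\,db
&\ge\int_{\mathbb R}\big(f_a(b)-f_a(b+\rho)\big)^2\,db\\
&=\int_{\mathbb R}|\hat c(\omega(a,1))|^2\,\frac{\sin^2(\pi\rho\omega)}{\pi^2\omega^2}\,d\omega\\
&\ge\frac1{\pi^2(L+1)^2}\int_L^{L+1}|\hat c(\omega(a,1))|^2\,d\omega .
\end{aligned}
$$

The last step uses $\sin(\pi\rho\omega)\ge2\rho\omega$ for $0\le\omega\le L+1$.

Now integrate over the slopes $a$ of type $k$. The density of $(a,b)$ is $m/(dq+2)$. The map $(a,\omega)\mapsto\omega(a,1)$ covers $\Omega_k$ up to a null set, with Jacobian at most $(L+1)^{d-1}$. It follows that

$$G_k\succeq \frac{N}{CL^2}\,Q_k\qquad(k\le m').$$

The function $\mathcal D$ is multilinear, and $\mathcal D(V_1V_1^\top,\dots,V_mV_m^\top)=\det(V_1,\dots,V_m)^2$. It is therefore monotone on positive semidefinite arguments. Independence and (R4) give

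$$\mathbb E\det(V_1,\dots,V_m)^2=\mathcal D(G_1,\dots,G_m)\ge\Big(\frac N{CL^2}\Big)^{m'}m^{-(m-m')}e^{-m}.$$

Since $m-m'=O(m/\log m)$, this is at least $N^m(\log m)^{-Cm}$. Fix an outcome whose squared determinant is at least the mean.

It remains to replace the last $m-m'$ columns. For a generic slope of type $k$, the projections of the points are distinct. Thus every standard basis vector is a difference of two incidence vectors of type $k$. By linearity, substituting one of the two preserves at least half the absolute determinant. Making these substitutions in turn and using $N^{1/2}=m^\gamma$ proves the bound.

The type and incidence vector of each halfspace are specified by strict linear inequalities in $(a,b)$. The parameters can therefore be taken to have $O(\log m)$ bits. ∎

### A.4 Proof of Proposition 5

Let $(a^k,b_k)$ be the parameters of $H_k$. Put $\lambda_j(x)=2jx_1-x_2-j^2$. For a small $\tau>0$, define the invertible affine maps

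$$\Phi_j(x)=\Big(\frac{\lambda_{j+1}(x)}{\tau},\ x_3,\dots,x_d,\ \frac{2\lambda_j(x)}{q\tau^2}\Big).$$

Set $P_0=(0,1,0,\dots,0)$ and

$$P_{j,i}=\Phi_j^{-1}(p^i),\qquad u_{l,k}(x)=(a^k,1)^\top\Phi_l(x)-b_k,\qquad h_{l,k}=\mathbb 1[u_{l,k}\ge0].$$

The identity

$$\lambda_l=(l-j)\lambda_{j+1}-(l-j-1)\lambda_j-(l-j)(l-j-1)$$

shows that $\lambda_l(P_{j,i})\to-(l-j)(l-j-1)$ as $\tau\to0$. There are three cases.

- If $l=j$, then $h_{l,k}(P_{j,i})=A_{ik}$ by definition.
- If $l=j+1$, then $\lambda_l(P_{j,i})=\tau i/N$ and $\lambda_{l+1}(P_{j,i})\to-2$. Hence $\tau u_{l,k}(P_{j,i})\to2(i/m-a_1^k)$. This is positive for $i\ge k$ and negative otherwise.
- For all other $l$, we have $\tau^2u_{l,k}(P_{j,i})\to-2(l-j)(l-j-1)/q<0$.

Similarly, $\tau^2u_{l,k}(P_0)\to-2(1+l^2)/q<0$.

Hyperplanes in one group have distinct slopes. The normal directions in group $l$ tend to that of $\lambda_l$, so hyperplanes in different groups are also distinct for small $\tau$.

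The rails are the hyperplanes $(\Phi_j(x))_d=s$, for $j\le J$ and $s\in\{0,\dots,q-1\}$. Each $P_{j,i}$ lies on exactly one rail with index $j$. At $P_0$ and at every $P_{j',i}$ with $j'\ne j$, we have $|(\Phi_j)_d|\to\infty$. These points therefore lie on no rail with index $j$. ∎

### A.5 Proof of Proposition 6

We change entries one at a time. The full determinant is affine in each entry, so there is always a direction of change in which its absolute value does not decrease. Every change will be made in such a direction.

Write $D_i$ for the current leading principal minor of order $i$, with $D_0=1$. We arrange inductively that $D_i\ne0$ and $\gcd(D_i,D_{i-1})=1$. For $i=1$, change the first diagonal entry by $\pm1$ if it is zero.

For $i\ge2$ and $a,b\in\{i-1,i\}$, let $S_{a,b}$ be the minor with rows $1,\dots,i-2,a$ and columns $1,\dots,i-2,b$. Sylvester's identity gives

$$D_iD_{i-2}=D_{i-1}S_{i,i}-S_{i-1,i}S_{i,i-1}. \tag{2}$$

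Adding $z$ to entry $(i-1,i)$ adds $zD_{i-2}$ to $S_{i-1,i}$. It leaves $S_{i,i-1}$ and $D_1,\dots,D_{i-1}$ unchanged. Since $D_{i-2}$ is invertible modulo $D_{i-1}$, (R5) gives a value of $z$ in the required direction, with $|z|\le C\log^2(3|D_{i-1}|)$, that makes $S_{i-1,i}$ coprime to $D_{i-1}$. Do the same with entry $(i,i-1)$.

By (2), $D_i$ is now coprime to $D_{i-1}$. If $D_i=0$, change entry $(i,i)$ by $\pm1$. This adds $\pm D_{i-1}$ to $D_i$, making it nonzero and preserving the greatest common divisor.

Each entry changes at most once. If all earlier changes are bounded by $(m\beta)^3$, then $\log(3|D_{i-1}|)=O(m(\beta+\log m))$. The next change is $O(m^2(\beta+\log m)^2)$, which is again at most $(m\beta)^3$ for large $m$. ∎

### A.6 Proof of Proposition 7

Let $g$ denote the score of the old layer. Each unit weight equals $g(p)-g(p')$ for points $p,p'$ in two cells adjacent across its hyperplane. Each equation can therefore be written as

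$$\sum_{p\in\mathcal P^+}g(p)=\sum_{p\in\mathcal P^-}g(p). \tag{3}$$

Use a fresh generic point for each occurrence. This gives $2s$ points in total, which we call probes.

Let $\mathcal C$ be a cell containing a point of $Z$. For each equation, choose two generic points $z^+,z^-\in\mathcal C$, called hubs. Pass a hyperplane through $z^+$ and $z^-$, and another through each pair $(p,z^\pm)$ with $p\in\mathcal P^\pm$. By choosing each new point off all lines through two earlier points, including those of $Z\cup F$, we can arrange that each hyperplane contains only its designated pair among all these points.

On each new hyperplane, choose a point of $\mathcal C$ lying on no other new hyperplane. Thicken the hyperplanes into thin slabs. Next to each chosen point, place two *guards* in $\mathcal C$, one on either side of the slab. The guards lie in no slab and are separated only by the two faces of their own slab. Add the faces to the layer, and add all probes, hubs and guards to $Z$.

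Consider a new null vector. Equality of the scores at two guards forces the faces of their slab to have opposite weights. The new score is therefore $g$ plus a linear combination of slab indicators. The slabs avoid the old set $Z$, so $g$ vanishes there, and hence on $\mathcal C$.

At a probe $p$, the zero score forces its slab to have coefficient $-g(p)$. At the hubs, it then forces both sides of (3) to equal the coefficient of the slab joining them. Thus (3) holds.

Conversely, these coefficients extend any old null vector satisfying the equations. The closed slabs avoid $F$, which proves the last assertion. ∎

### A.7 Proof of Proposition 8

Set

$$q=\big\lfloor(K/\log^2K)^{1/d}\big\rfloor,\qquad m=q^d,\qquad J=\lfloor K/m-C_1\log K\rfloor,$$

where $C_1$ is fixed in Step 6. Then $m=\Theta(K/\log^2K)$ and $J=\Theta(\log^2K)$. Start from Proposition 5, and call its units the *chain units*.

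**Step 1: a weight with fractional part $1/D$.** The matrix $U^{-1}$ takes consecutive differences, so $T=-U^{-1}A$ has entries in $\{0,\pm1\}$. The entries of $T^J$ are at most $m^J$ in absolute value. Proposition 6 gives a tridiagonal matrix $E$ with entries $K^{O(1)}$ such that $B=T^J+E$ satisfies

$$D:=|\det B|\ge|\det A|^J,$$

and $(B^{-1})_{mm}$ has denominator exactly $D$ in lowest terms.

Some integer multiple $y_1$ of the last column of $B^{-1}$ therefore has last coordinate congruent to $1/D$ modulo 1. Put $y_{j+1}=Ty_j$. Then

$$Ay_j+Uy_{j+1}=0\quad(j\le J),\qquad y_{J+1}+Ey_1=By_1\in\mathbb Z^m. \tag{4}$$

We regard $y=(y_1,\dots,y_{J+1})$ as weights on the chain units.

**Step 2: rounding.** Every chain unit $h$ vanishes at $P_0$, so it has the form $\mathbb 1[\pi_h^\top(x-P_0)\ge1]$. For fixed $x$, the active units are those whose points $\pi_h$ lie in a halfspace. By (R2), every subfamily of chain units has signs whose signed sum is $O(K^\gamma)$ at every $x$.

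Let $\chi$ be such signs for the full family. Applying (R3) to the fractional parts of $y$ gives an integer vector $z$ with $\|y-z\|_\infty\le1$ and $\sum_h(y_h-z_h)h(x)=O(K^\gamma)$ for every $x$. Put $\bar y=y-z+3\chi$. For an integer $\Gamma=O(K^\gamma)$,

$$\bar y\equiv y\pmod 1,\qquad 2\le|\bar y_h|\le4,\qquad \Big|\sum_h\bar y_hh(x)\Big|\le\Gamma\quad\text{for all }x. \tag{5}$$

By (4), the following quantities are integral:

$$\ell_j=A\bar y_j+U\bar y_{j+1},\qquad f=\bar y_{J+1}+E\bar y_1,\qquad r=\bar y_{1,m}-1/D.$$

They satisfy $\|\ell_j\|_\infty\le\Gamma$, $\|f\|_\infty\le K^{O(1)}$ and $|r|\le5$.

**Step 3: supplying the right-hand sides.** Choose a generic point $z_*$ in the cell of $P_0$. Choose a generic line through it, meeting the chain hyperplanes and the rails at distinct points. Let $z_h$ be its intersection with the hyperplane of chain unit $h$. Let $F$ consist of $z_*$ and all the $z_h$.

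Next to each rail, place $2\Gamma+1$ thin parallel slabs with disjoint closures, labelled $-\Gamma,\dots,\Gamma$. Add their faces to the layer. Move each $P_{j,i}$ slightly, into the slab next to its rail that has label $\ell_{j,i}$.

If the slabs are close enough to the rails, each moved point keeps its chain values and lies in exactly one slab. The closed slabs also avoid $P_0$ and $F$. Let $Z$ consist of $P_0$ and the moved points. The number of slabs is

$$O(Jq\Gamma)=O(K^{1/d+\gamma}\log^2K)=O(m),$$

because $1/d+\gamma\le3/4$.

**Step 4: forcing the ratio.** We can introduce a free variable by adding a unit that vanishes on a large ball containing $Z\cup F$. Add two such units, $\xi$ and $\eta$. Writing $v_l$ for the weights of chain group $l$, impose these equations:

1. The faces of a slab labelled $\ell$ have weights $-\ell w_\xi$ and $\ell w_\xi$, so that they contribute $-\ell w_\xi$ inside the slab and zero outside.
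2. $v_{J+1}+Ev_1=w_\xi f$.
3. $w_\eta=v_{1,m}-rw_\xi$.

There are $O(m)$ nonzero coefficients, each of size $K^{O(1)}$. Expand them in binary, using further free variables for successive doublings. This gives an equivalent system with $O(m\log K)$ additional variables and total absolute coefficient size $O(m\log K)$. Apply Proposition 7 to this system and $F$.

For any resulting null vector, the zero score at $P_0$ gives $w_0=0$. The moved points give $Av_j+Uv_{j+1}=w_\xi\ell_j$. Hence $v'=v-w_\xi\bar y$ satisfies $v'_{j+1}=Tv'_j$ and $Bv'_1=0$. As $B$ is nonsingular, $v=w_\xi\bar y$. The third equation now gives $w_\eta=w_\xi/D$.

Conversely, $w_\xi=1$ and $v=\bar y$ extend to a null vector $w^0$ with $w^0_\eta=1/D$. Near $F$, its score is $\sum_h\bar y_hh(x)$.

Delete all units with weight zero in $w^0$. This removes no chain unit, and neither $\xi$ nor $\eta$. It preserves the forced ratio, since a null vector of the smaller layer extends by zeros.

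**Step 5: making the units visible.** A *band* is a family of parallel, equally oriented units whose hyperplanes lie in a thin slab avoiding $Z$. We give them weights summing to zero. They can then add any prescribed values on the strips between their hyperplanes, while adding zero outside.

Each band will pass through a cell where the score of $w^0$ is zero. In that cell, we add two guards to $Z$, one on either side of the band and separated by no other hyperplane. In any new null vector, the guards force the band weights to sum to zero. The band then contributes nothing on the old set $Z$. Thus adding bands preserves $w_\xi=Dw_\eta$, and the extended $w^0$ remains null.

First, place one band beside a hyperplane containing the line from Step 3, with guards near $z_*$. Give its strips the values $-\Gamma,\dots,\Gamma$. The line crosses every chain hyperplane, so a sufficiently close band crosses the hyperplane of $h$ near $z_h$.

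By (5), the two old scores near $z_h$ lie in $[-\Gamma,\Gamma]$ and differ by at least 2. Some integer lies strictly between them. In the strip that subtracts this integer, the scores have opposite signs. All chain units are now visible, at a cost of $O(\Gamma)$ units with nonzero weights. Fix a witness for each chain unit.

There are $O(m\log K)$ other units. For each one, choose a generic point on its hyperplane. Then choose a generic point in the current cell of $P_0$, and a hyperplane through these two points. We can arrange that it avoids $Z$, the fixed witnesses, and the points chosen for the other units. Place a thin band of three strips along it, with guards near the second point.

Let $u\ne u'$ be the two old scores near the first point, named so that $u\ne0$. Choose $\Lambda$ with the sign of $u$ and $|\Lambda|>|u|+|u'|$. Give the strips the values

$$-\Lambda,\qquad -\frac{u+u'}2,\qquad -\Lambda.$$

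In the middle strip, the scores are $\pm(u-u')/2$, so the original unit is visible. In the outer strips, both scores have sign opposite to $u$. The two outer faces are therefore visible on the side where the old score was $u$. The two inner faces are visible on the side where the middle score has the sign of $u$. Every unit is now visible.

**Step 6: counting.** The layer has $Jm+O(m\log K)$ units, with an implied constant independent of $C_1$. Choose $C_1$ so that this is at most $K$. Then $Jm=K-O(K/\log K)$. Proposition 4 gives

$$\log D\ge Jm\,(\gamma\log m-C\log\log m)\ge\gamma K\log K-O(K\log\log K).\qquad ∎$$

### A.8 Proof of Proposition 9

Choose a short witness for each unit, and add its two adjacent cells to the given cells. Let $Y$ contain one short dyadic point from each of these cells.

Near the witness of $h_k$, choose $(d-1)K+1$ short points on its hyperplane, any $d$ of them affinely independent. Within a small distance $\rho$ of each point, choose two dyadic points on opposite sides of the hyperplane. Their scores have opposite signs. Let $S$ consist of $Y$ and all these pairs.

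Suppose $K$ hidden units distinguish the positive points of $S$ from the negative ones. Each pair is separated by some unit. For each $k$, one unit therefore separates at least $d$ of the pairs belonging to $h_k$. Its hyperplane contains points $x'_1,\dots,x'_d$ within distance $\rho$ of affinely independent chosen points $x_1,\dots,x_d$ on the hyperplane of $h_k$.

The affine function

$$\delta(x)=\det\begin{pmatrix}1&\cdots&1&1\\ x_1&\cdots&x_d&x\end{pmatrix}$$

vanishes exactly on the hyperplane of $h_k$. For $x\in Y$, all entries are short and the determinant is nonzero, so $|\delta(x)|\ge K^{-O(1)}$. Replacing each $x_i$ by $x'_i$ changes it by at most $\rho K^{O(1)}$. A suitable $\rho=K^{-O(1)}$ preserves all these signs. The unit therefore agrees on $Y$ with $h_k$ or with $1-h_k$.

The two representatives adjacent to the witness of $h_k$ are separated by $h_k$ and by no other unit of the layer. Different indices $k$ consequently require different hidden units. This accounts for all $K$ of them. ∎

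### A.9 Proof of Theorem 1

**(a)** Fix a network producing the assignment. Let $B$ be the matrix of inputs to one of its units, with a row for each patient and a constant column for the bias. The data are finite, so after shifting the bias and scaling, the following system is feasible:

$$(Bw)_i\ge1\ \text{ where the unit is active},\qquad (Bw)_i\le0\ \text{ elsewhere}. \tag{6}$$

A minimal face of this polyhedron contains a point that is zero outside some set of coordinates and equals $B_0^{-1}u$ on that set. Here $B_0$ is a nonsingular square submatrix of $B$, and $u$ is a 0-1 vector. Since $B$ is integral, $|\det B_0|\ge1$.

For a hidden unit, Cramer's rule bounds the parameters by $CR^d$ and the pre-activations by $CR^{d+1}$. For an output unit, $B$ is a point–halfspace incidence matrix. Proposition 3 then bounds both the parameters and the scores by $C^KK^{\gamma K}$, after increasing $C$. Multiplying these solutions by $\epsilon$ gives a feasible MIP solution with the same binary values.

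**(b)** Take the layer, set $Z$ and vector $w^0$ from Proposition 8. The linear functional $w_\xi-Dw_\eta$ vanishes on all null vectors, so it lies in the span of the evaluations at points of $Z$. Choose $Z'\subseteq Z$ with linearly independent evaluations, and nonzero coefficients $c_z$, such that

$$w_\xi-Dw_\eta=\sum_{z\in Z'}c_z\,g_w(z)\qquad\text{for every }w. \tag{7}$$

In particular, $|Z'|\le K+1$.

By independence, there is a vector $w'$ with $g_{w'}(z)=c_z$ on $Z'$. For small $\sigma>0$, the vector $w^*=w^0+\sigma w'$ makes all units visible, has $w^*_\eta>0$, and gives each $z\in Z'$ a score with the sign of $c_z$. A further small change of bias makes its score nonzero on every cell.

If there are fewer than $K$ units, add parallel units at successively greater distances outside a ball containing $Z'$ and a witness for each old unit. Orient them to vanish on the ball. Give each a weight that reverses the sign at a generic point of its hyperplane and leaves no cell with score zero. We now have exactly $K$ visible units, and (7) still holds.

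Apply Proposition 9 to $w^*$, the cells of $Z'$, and the two cells adjacent to a witness of $\eta$. Assign treatment 1 to the points of $S$ with positive score and treatment 0 to the rest. The scores $g_{w^*}$ and $-g_{w^*}$ produce this assignment. Scaling $S$ by a common power of two gives $O(K^2)$ patients with integer covariates of size $K^{O(1)}$.

Consider any network of width $K$, or any feasible MIP solution, with this assignment. Its hidden units distinguish patients with different treatments. By Proposition 9, its score for treatment 1 agrees on $Y$ with some $g_w$ on our layer. The unit weights in $w$ equal its output weights up to order and sign.

This score is nonnegative at patients assigned treatment 1 and nonpositive at the others. Every term on the right of (7) is therefore nonnegative, and

$$w_\xi\ge Dw_\eta.$$

The two representatives next to the witness of $\eta$ have different treatments. Since $w^*_\eta>0$, treatment 1 is on the side where $\eta$ is active. Their scores differ by $w_\eta$, so $w_\eta>0$. This proves the statement about weight ratios.

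In the MIP, (1) gives the stronger inequality $w_\eta\ge\epsilon$. Hence $M\ge w_\xi\ge D\epsilon$. ∎

### A.10 Proof of Corollary 2

For the upper bound in (i), multiply the solution of (6) by $|\det B_0|$ and subtract 1 from the bias. By Cramer's rule and Proposition 3, this gives integer weights of size at most $C^KK^{\gamma K}$ that produce the same outputs. The lower bound follows from the weight ratio in Theorem 1(b).

For (ii), the upper bound follows from the cofactor formula and Proposition 3. For the lower bound, apply the construction of Theorem 1(b) with width $K-1$, and consider system (6) for treatment 1. Every solution has a coordinate of size at least $D$. In particular, this holds for the solution $B_0^{-1}u$, where $B_0$ has order at most $K$ and $u$ is a 0-1 vector. Some entry of $B_0^{-1}$ therefore has absolute value at least $D/K\ge K^{(\gamma-o(1))K}$. ∎
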